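# Time Expanded Flows: A Short Proof of the Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This section states the continuous flow problem, the result to be proved, and the one classical theorem that the proof needs.

**Problem 1 (Continuous flow with unlimited storage and zero traversal times)**
The input is a finite directed graph $G=(V,E)$, two distinct vertices $s$ and $d$, a time limit $T\ge 0$, and an integrable capacity function $C_e\colon[0,T]\to\mathbb{R}_{\ge0}$ for every edge $e$. Given integrable functions $F_e$ on $[0,T]$, write

$$F_v(t)=\sum_{uv\in E}\int_0^t F_{uv}(x)\,dx-\sum_{vw\in E}\int_0^t F_{vw}(x)\,dx \tag{1}$$

for the amount stored at $v$ at time $t$. The functions $F_e$ form a *continuous flow* if

$$0\le F_e(t)\le C_e(t)\qquad \forall e\in E,\ 0\le t\le T, \tag{2}$$

$$F_v(t)\ge 0\qquad \forall v\in V\setminus\{s,d\},\ 0\le t\le T. \tag{3}$$

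The *value* of the flow is $F_d(T)$. We seek the supremum $F^*$ of the values of all continuous flows.

The main theorem of Gyimesi [5, Theorem 4] places $F^*$ between the maximum flow values of two finite time expanded graphs. It also shows that both values tend to $F^*$ as the time step shrinks, with an explicit error bound. The capacities there are bounded and piecewise continuous.

We give a short proof of this theorem, including its error bounds. The two graphs have the same finite cuts, and the two sizes of such a cut differ by at most one summand for each edge of $G$. Integrability of the capacities suffices for convergence. Boundedness is used only for the rate.

The only result on flows that we use without proof is the following.

**Theorem 1 (Ford and Fulkerson [4])**
Consider a finite directed graph with a source, a different sink, and capacities in $[0,\infty]$. A *cut* is a vertex set containing the source but not the sink, and its *size* is the total capacity of the edges leaving it. If some cut has finite size, then a maximum static flow exists, and its value is the minimum size of a cut.

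## 2 Time expanded graphs

In this section we recall the two graphs of [5] and list their finite cuts.

### 2.1 Definitions

Fix an integer $n\ge1$, let $\tau=T/n$, and put

$$K_e(i)=\int_{i\tau}^{(i+1)\tau}C_e(x)\,dx\quad(0\le i<n),\qquad K_e(n)=0.$$

**Definition 1.** The graphs $G_{TEG}(n)$ and $G^{TEG}(n)$ have vertex set $V\times\{0,\dots,n\}$, source $(s,0)$ and sink $(d,n)$. For $v\in V$ and $0\le i<n$, both contain a *storage edge* $(v,i)\to(v,i+1)$ of infinite capacity. For $uv\in E$ and $0\le i<n$, both contain an *$i$th copy* of $uv$, with capacity $K_{uv}(i)$. This copy is

$$(u,i)\to(v,i+1)\ \text{ in } G_{TEG}(n),\qquad (u,i)\to(v,i)\ \text{ in } G^{TEG}(n).$$

**Definition 2.** $G_1(n)$ and $G_2(n)$ are the maximum static flow values in $G_{TEG}(n)$ and $G^{TEG}(n)$, respectively.

### 2.2 Cuts

In either graph, a cut has finite size exactly when no storage edge leaves it. Hence the finite cuts of both graphs are the sets

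$$S_k=\{(v,i): k_v\le i\le n\},\qquad\text{where } k\in\{0,\dots,n+1\}^V,\quad k_s=0,\quad k_d=n+1.$$

This description is standard. Following [2, 8], we call such a vector $k$ a *cut function*.

The $i$th copy of $uv$ leaves $S_k$ in $G_{TEG}(n)$ exactly when $k_u\le i$ and $i+1<k_v$. It leaves $S_k$ in $G^{TEG}(n)$ exactly when $k_u\le i$ and $i<k_v$. The two sizes of $S_k$ are therefore

$$cap_1(k)=\sum_{uv\in E}\ \sum_{k_u\le i<k_v-1}K_{uv}(i),\qquad cap_2(k)=\sum_{uv\in E}\ \sum_{k_u\le i<k_v}K_{uv}(i). \tag{4}$$

By Theorem 1, taking minima over all cut functions,

$$G_1(n)=\min_k cap_1(k),\qquad G_2(n)=\min_k cap_2(k). \tag{5}$$

## 3 Continuous flow problem

We now prove the approximation theorem and then compare the argument with earlier work.

### 3.1 Approximation theorem

**Theorem 2**
For every instance of Problem 1 and every $n\ge 1$,

$$G_1(n)\le F^*\le G_2(n)\le G_1(n)+\Delta(n),\qquad\text{where }\ \Delta(n)=\sum_{e\in E}\max_{0\le i<n}K_e(i). \tag{6}$$

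Both $G_1(n)$ and $G_2(n)$ tend to $F^*$ as $n\to\infty$. If all capacity functions are bounded by $P$, then

$$G_2(n)-G_1(n)\le |E|\cdot P\cdot\frac Tn. \tag{7}$$

We take the inequalities of (6) from left to right. The third one gives both limits at once.

*Proof.*

- $G_1(n)\le F^*$

  Take a maximum static flow in $G_{TEG}(n)$, and let $f_e(i)$ be its value on the $i$th copy of $e$. Define

  $$F_e(x)=\frac{f_e(i)}{K_e(i)}\,C_e(x)\qquad\text{for } i\tau\le x<(i+1)\tau,\quad 0\le i<n,$$

  reading $0/0$ as $0$, and let $F_e(T)=0$. Then (2) holds, and the integral of $F_e$ over the $i$th interval is $f_e(i)$. For $v\notin\{s,d\}$, $0\le i<n$ and $i\tau\le t\le(i+1)\tau$, we get

  $$F_v(t)\ \ge\ \sum_{uv\in E}\sum_{j<i}f_{uv}(j)-\sum_{vw\in E}\sum_{j\le i}f_{vw}(j).$$

  By conservation at $(v,0),\dots,(v,i)$, the right side is the static flow on the storage edge $(v,i)\to(v,i+1)$. It is nonnegative, so (3) holds. Finally, $F_d(T)$ is the net static flow into $\{d\}\times\{0,\dots,n\}$, which is $G_1(n)$.

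- $F^*\le G_2(n)$

  Take any continuous flow $F$ and any cut function $k$. Put $t_v=\min(k_v,n)\cdot\tau$, so that $t_s=0$ and $t_d=T$. Since $F_s(0)=0$, applying (3), (1) and (2) in turn gives

  $$\begin{aligned}
  F_d(T)\le\sum_{v\in V}F_v(t_v)
  &=\sum_{uv\in E}\Big(\int_0^{t_v}F_{uv}(x)\,dx-\int_0^{t_u}F_{uv}(x)\,dx\Big)\\
  &\le\sum_{\substack{uv\in E\\ t_u<t_v}}\int_{t_u}^{t_v}C_{uv}(x)\,dx.
  \end{aligned} \tag{8}$$

  The last sum is $cap_2(k)$. Take the supremum over $F$ and the minimum over $k$, and use (5).

- $G_2(n)\le G_1(n)+\Delta(n)$

  Choose $k$ with $cap_1(k)=G_1(n)$. For each edge $uv$, the two inner sums in (4) differ at most in the single term $i=k_v-1$. Hence

  $$G_2(n)\le cap_2(k)\le cap_1(k)+\Delta(n)=G_1(n)+\Delta(n).$$

This proves (6). Each function $t\mapsto\int_0^tC_e(x)\,dx$ is uniformly continuous on $[0,T]$, so $\Delta(n)\to0$ and both limits follow. If all capacities are at most $P$, then $K_e(i)\le PT/n$, which gives (7). $\square$

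In particular, for capacities bounded by $P$ and any $\epsilon>0$, one static maximum flow computation with $n\ge |E|PT/\epsilon$ determines $F^*$ to within $\epsilon$.

Theorem 2 contains Theorem 4 of [5] together with the estimates (20)–(22) from its proof. That paper takes capacities and flows to be right-continuous, and the proof above covers this convention too. The flow built in the first step is right-continuous whenever the capacities are, and the second step applies to every continuous flow.

### 3.2 Earlier work

The two graphs and the approximation theorem are taken from Gyimesi [5], which has the only earlier proof of this statement that we know. Our first step is the one in [5], written out with an explicit formula.

For convergence, [5] transfers an optimal continuous flow to $G_{TEG}(n)$, where conservation can fail. It tracks the resulting deficits by a recursion and bounds the cost of repairing them with two lemmas. It then repeats the argument for a maximum flow of $G^{TEG}(n)$. Our contribution is to replace all of this by the comparison of the two sums in (4). No flow has to be repaired, and the existence of an optimal continuous flow is not needed.

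The tools themselves are known. Time expansion is due to Ford and Fulkerson [4]. Cut functions appear in Sheridan and Chawla [8] and in [2, Observation 5 and Definition 6]. The edge count behind $cap_1$ also appears in [3], in the setting of broadcast. Bounding a continuous linear program by two discretizations is the approach of Pullan [7]. Inequality (8) is the weak duality between flows and cuts over time of Anderson, Nash and Philpott [1] and Philpott [6]; see also [9, Theorem 3.4].

We do not use the harder direction of the continuous maximum flow – minimum cut theorem of [1]. For Problem 1, the equality of the two values follows from the proof above. Indeed, (8) holds for arbitrary times $t_v\in[0,T]$ with $t_s=0$ and $t_d=T$. The infimum of its right side over these times therefore lies between $F^*$ and $G_2(n)$ for every $n$, so it equals $F^*$.

## Use of Artificial Intelligence

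The proof and the text of this note were produced by an AI system.
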